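\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal Online Adjoint Methods and the Complexity of Optimization of PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Online adjoint, or one-shot, methods optimize a partial differential equation (PDE) while the PDE and its adjoint are still being solved. The hope is that optimization will then cost only a bounded multiple of one simulation. We determine when this is possible for linear PDEs with convex state and parameter costs. If the solver is a contraction, we construct an online adjoint algorithm whose worst-case error is, at every step, within a factor of nine of the best that any deterministic method can achieve. The optimal rate is the root of an explicit equation. For tracking objectives it is the rate of the solver itself, whatever the regularization $\gamma$. If the state cost may be degenerate, as with partial observations, every method is slower by a factor of order $\gamma^{-1/2}$. For self-adjoint PDEs, whose solvers can be accelerated, we find the complexity up to absolute constants. Tracking then costs as much as order $\gamma^{-1/4}$ accelerated solves, the square root of the number of solves that traditional adjoint methods need. We also prove a local result for tracking with nonlinear solvers, with an explicit bound on the slowdown.
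\end{abstract}

\section{Introduction}

Adjoint methods are the standard tool for optimizing partial differential equations (PDEs) with many parameters; see \cite{Hinze}. In their traditional form, each update of the parameters waits for a full solution of the PDE and of its adjoint. One-shot and pseudo-time-stepping methods advance the state, the adjoint and the parameters together \cite{Taasan,HazraSchulz,Griewank}. Their goal is known as \emph{bounded retardation} \cite{Gauger,Bosse}: the coupled iteration should be slower than the simulation by at most a moderate factor.

The existing theory is mostly about convergence. Sirignano and Spiliopoulos \cite{SS} analyze a continuous-time version, the online adjoint algorithm, for linear elliptic PDEs. With a decaying learning rate they show that the gradient tends to zero, and they obtain the rate $t^{-1/2}$ in the strongly convex case, while the PDE itself relaxes exponentially. In discrete time, convergence has been proved by means of a doubly augmented Lagrangian \cite{Hamdi,Gauger} or under step size restrictions \cite{BHV,JV}. The spectral radius of a multi-step scheme is bounded in \cite{BLG}, and the examples of \cite{Bock} show that a contractive solver need not give a contractive one-shot iteration. These results do not say how small the retardation can be made, or whether one-shot methods can beat every traditional method.

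In this paper we answer both questions for the objective function
\begin{equation}\label{Objective}
J(\theta)=j(u)+R(\theta),\qquad Au=f(\theta),
\end{equation}
where $A$ is linear and $f$ is affine. The state cost $j$ has curvature between $m\geq0$ and $M$. The parameter cost $R$ is convex, may be nonsmooth or contain constraints, and has curvature at least $\gamma\geq0$ as a function of the source $f(\theta)$. Neither cost needs to be quadratic. We count applications of $A$ and of its adjoint $A^{\dagger}$.

Suppose first that $A=I-G$ and that the solver $u\mapsto Gu+f(\theta)$ contracts by a factor $\rho<1$. We prove in Theorem \ref{T:Main} that the best possible error after $k$ steps is of exact order $e^{-sk}$, where $s$ is the root in $(0,\log(1/\rho)]$ of
\begin{equation}\label{Rate}
M\rho^{2}\sinh^{2}s-m(1-\rho\cosh s)^{2}=\gamma\,(1+\rho^{2}-2\rho\cosh s)^{2}.
\end{equation}
It is attained by an explicit algorithm that takes one solver step and one adjoint step per update. The optimal retardation factor $\mathcal{R}=s^{-1}\log(1/\rho)$ satisfies
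\begin{equation}\label{Retardation}
\rho\sqrt{\kappa}\leq\mathcal{R}\leq\sqrt{\kappa+1},\qquad \kappa=\frac{M+\gamma(1-\rho)^{2}}{m+\gamma(1-\rho)^{2}}.
\end{equation}
For the tracking objective $j(u)=\frac12\norm{u-h}^{2}$ of \cite{SS} we have $\mathcal{R}=1$, so optimization is exactly as fast as simulation, even if $\gamma=0$. For the class $m=0$, which contains the objectives that observe only part of the state, $\mathcal{R}$ grows like $\gamma^{-1/2}$, and no method has bounded retardation.

Suppose next that $A$ is self-adjoint, with spectrum in $[\lambda,\Lambda]$ and $\chi=\Lambda/\lambda$. Chebyshev iteration then solves the PDE with order $\sqrt{\chi}$ applications of $A$ per digit of accuracy. Theorem \ref{T:SelfAdjoint} shows that the cost per digit of optimization is, up to absolute constants,
\begin{equation}\label{DefN}
\sqrt{\chi N},\qquad N=1+\max_{\lambda\leq c\leq\Lambda}\frac{Mc}{\lambda(m+\gamma c^{2})}.
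\end{equation}
For tracking, $N$ is comparable to $1+\min\{\chi,(\lambda\sqrt{\gamma})^{-1}\}$. In this case we also show that every traditional method needs order $N$ PDE solves per digit. The optimal method costs as much as $\sqrt{N}$ Chebyshev solves.

Finally, Theorem \ref{T:Nonlinear} treats tracking with a solver that is nonlinear in both $u$ and $\theta$. The retardation is locally at most $\rho^{-2}(1-\eta)^{-1}$, where $\eta<1$ measures the curvature of the solver weighted by the optimal adjoint.

Outside the one-shot literature, the closest results concern accelerated dual and primal-dual methods \cite{BT,CP,Salim,KB}. Applied to the matrix $I-G$, they already reach the order $\sqrt{\kappa}/(1-\rho)$ in several regimes. The accompanying lower bounds \cite{OX,ZHZ,KB} concern general coupling matrices and hold up to constant factors. To our knowledge, they give neither (\ref{Rate}) nor (\ref{DefN}). Our lower bounds are worst-case over the stated classes of operators, with no limit on the dimension. They do not restrict methods, such as multigrid, that use more of the structure of a given PDE.

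\subsection{The modified online adjoint algorithm}

The mechanism is easiest to see in continuous time. Let $A$ be an elliptic operator on a bounded domain $U$, with zero boundary values and $(Av,v)\geq\lambda\norm{v}^{2}$ in $L^{2}(U)$. Let $j(u)=\frac12\norm{u-h}^{2}$, $R(\theta)=\frac{\gamma}{2}\norm{\theta}^{2}$ and $f(\theta)=f_{0}+B\theta$. Consider
\begin{align}
\partial_{t}u&=-Au+f(\theta),\nonumber\\
\partial_{t}\hat u&=-A^{\dagger}\hat u+u-h+\lambda^{-1}\partial_{t}u,\label{Continuous}\\
\frac{d\theta}{dt}&=-\frac{\lambda}{\gamma}\big(B^{\dagger}\hat u+\gamma\theta\big).\nonumber
\end{align}
This differs from the algorithm of \cite{SS} in two ways. The adjoint PDE has the extra source $\lambda^{-1}\partial_{t}u$, which offsets its lag behind the state, and the learning rate is the constant $\lambda/\gamma$. Theorem \ref{T:Continuous} shows that a running average $\bar\theta(t)$ of the parameters satisfies
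\begin{equation}\label{Relative}
J(\bar\theta(t))\leq\Big(1+\frac{9}{\sinh^{2}(\lambda t)}\Big)\min J .
\end{equation}
The factor depends neither on $\gamma$, $f$ or $h$, nor on the number of parameters.

For general costs we work with scattering variables, in which the solver and the costs each act as a contraction. This idea is familiar from Peaceman--Rachford splitting \cite{LM} and wave digital filters \cite{Fettweis}. The costs enter through quadratic inequalities, as in \cite{LRP}. A related way of mixing the primal and dual residuals appears in \cite{ChenWei}. The lower bounds use the resisting oracle of Nemirovsky \cite{Nemirovsky}. The new step is to read off the scattering variables from the hardest problem, which makes the two bounds meet.

\subsection{Organization of the Proof}

Section \ref{S:Setup} gives the assumptions, the computational model and the algorithm for general costs. Section \ref{S:Main} proves its convergence rate and the matching lower bound. Section \ref{S:Tracking} treats tracking objectives, both in continuous time and for nonlinear solvers. Section \ref{S:SelfAdjoint} treats self-adjoint operators.

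\section{Assumptions, notation and well posedness of the algorithm}\label{S:Setup}

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\norm{\cdot}$. We take the source $z=f(\theta)$ as the variable and give it the cost $\Psi(z)=\inf\{R(\theta):f(\theta)=z\}$. Then (\ref{Objective}) becomes
\begin{equation}\label{Problem}
\text{minimize } j(u)+\Psi(z)\quad\text{subject to } Au=z .
\end{equation}

\begin{assumption}\label{A:Solver}
$A=I-G$, where $G$ is a linear operator on $H$ with $\norm{G}\leq\rho$ and $0<\rho<1$.
\end{assumption}

\begin{assumption}\label{A:Costs}
The constants satisfy $0\leq m\leq M$, $M>0$, $\gamma\geq0$ and $m+\gamma>0$, and:
\begin{itemize}
\item $j:H\to\mathbb{R}$ is differentiable, and $j-\frac m2\norm{\cdot}^{2}$ and $\frac M2\norm{\cdot}^{2}-j$ are convex.
\item $\Psi:H\to(-\infty,\infty]$ is proper and lower semicontinuous, and $\Psi-\frac{\gamma}{2}\norm{\cdot}^{2}$ is convex.
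\end{itemize}
\end{assumption}

For example, consider an explicit scheme with a small time step $\tau$ for a discretized PDE with coercivity constant $\lambda$. The source is $z=\tau(f_{0}+B\theta)$, and $1-\rho\approx\tau\lambda$. If $R$ is $\gamma_{0}$-strongly convex, then $\gamma=\gamma_{0}/(\tau\norm{B})^{2}$. The quantity $\gamma(1-\rho)^{2}\approx\gamma_{0}\lambda^{2}/\norm{B}^{2}$ in (\ref{Retardation}) is thus independent of the time step.

Whenever $A$ is bounded and invertible, Assumption \ref{A:Costs} makes (\ref{Problem}) strongly convex. Its solution and the adjoint state $p^{\ast}$ are characterized by
\begin{equation}\label{KKT}
Au^{\ast}=z^{\ast},\qquad A^{\dagger}p^{\ast}=y^{\ast},\qquad y^{\ast}=\nabla j(u^{\ast}),\qquad -p^{\ast}\in\partial\Psi(z^{\ast}).
\end{equation}
Call a quadruple $(u,z,p,y)$ \emph{admissible} if it satisfies the last two conditions. The difference $(u,z,p,y)$ of two admissible quadruples obeys the standard inequalities (see \cite[Section 2.1]{Nesterov})
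\begin{equation}\label{Sector}
(y-mu,Mu-y)\geq0,\qquad -(z,p+\gamma z)\geq0 .
\end{equation}

A \emph{method} is any deterministic procedure of the following kind. It knows $j$, $\Psi$ and the constants, but not $A$. In each \emph{round} it submits finitely many vectors $v$ and receives $Av$ and $A^{\dagger}v$. All other computations are free. After $k\geq0$ rounds it outputs an estimate $\bar u_{k}$ of $u^{\ast}$. The \emph{optimal exponent} of a class of problems is the supremum of those $s$ for which some method and some constant $C$ give
\[
\norm{\bar u_{k}-u^{\ast}}\leq Ce^{-sk}\big(\norm{u^{\ast}}+\norm{p^{\ast}}\big)
\]
for all $k$ and all problems in the class.

\begin{lemma}\label{L:Rate}
Equation (\ref{Rate}) has exactly one root $s$ in $(0,\log(1/\rho)]$. It equals $\log(1/\rho)$ if and only if $m=M$, and it satisfies (\ref{Retardation}).
\end{lemma}

The proof is at the end of this section. For this root, put
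\begin{gather*}
r=e^{-s},\qquad a=1-\rho\cosh s,\qquad b=\rho\sinh s,\\
a_{+}=a+b=1-\rho r,\qquad a_{-}=a-b=1-\rho/r,\\
\delta=\gamma a_{+}a_{-},\qquad \sigma=\sqrt{(m+\delta)(M+\delta)},\qquad\sigma_{\pm}=\sigma\pm\delta .
\end{gather*}
Equation (\ref{Rate}) says that $(M+\delta)b^{2}=(m+\delta)a^{2}$. Hence $\sigma>0$ and
\begin{equation}\label{Identities}
\sigma a=(M+\delta)b,\quad \sigma b=(m+\delta)a,\quad \sigma_{-}a_{+}=Mb+ma,\quad\sigma_{+}a_{-}=Mb-ma .
\end{equation}
Also $0\leq a_{-}<a_{+}$ and $0\leq\sigma_{-}\leq\sigma_{+}$. For a quadruple $X=(u,z,p,y)$, define the incoming and outgoing variables $\mathcal{I}=(\mathcal{I}_{1},\mathcal{I}_{2})$ and $\mathcal{O}=(\mathcal{O}_{1},\mathcal{O}_{2})$ by
\begin{align*}
\mathcal{I}_{1}(X)&=\sigma_{+}(u-z)+\rho ra_{-}p, & \mathcal{O}_{1}(X)&=\rho\sigma_{+}u+ra_{-}(p-y),\\
\mathcal{I}_{2}(X)&=a_{+}(p-y)-\rho r\sigma_{-}u, & \mathcal{O}_{2}(X)&=\rho a_{+}p-r\sigma_{-}(u-z).
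\end{align*}

The online adjoint algorithm starts from $u_{0}=u_{-1}=p_{0}=p_{-1}=0$. Step $k\geq0$ is as follows.
\begin{itemize}
\item Compute the solver step $Gu_{k}$ and the adjoint step $G^{\dagger}p_{k}$.
\item Find the admissible quadruple $X_{k}=(\bar u_{k},\bar z_{k},\bar p_{k},\bar y_{k})$ with
\begin{equation}\label{StepIn}
\mathcal{I}_{1}(X_{k})=\sigma_{+}Gu_{k}+\rho ra_{-}p_{k-1},\qquad \mathcal{I}_{2}(X_{k})=a_{+}G^{\dagger}p_{k}-\rho r\sigma_{-}u_{k-1}.
\end{equation}
\item Define $u_{k+1}$ and $p_{k+1}$ by
\begin{equation}\label{StepOut}
\rho\sigma_{+}u_{k+1}+ra_{-}G^{\dagger}p_{k}=\mathcal{O}_{1}(X_{k}),\qquad \rho a_{+}p_{k+1}-r\sigma_{-}Gu_{k}=\mathcal{O}_{2}(X_{k}).
\end{equation}
\end{itemize}
Step $0$ needs no call to $G$, so $X_{k}$ is available after $k$ rounds.

\begin{theorem}\label{T:WellPosed}
Under Assumption \ref{A:Costs}, for all $w_{1},w_{2}\in H$ there is exactly one admissible $X$ with $\mathcal{I}(X)=(w_{1},w_{2})$. Its components $(u,z)$ minimize
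\begin{equation}\label{Local}
j(u)+\Psi(z)+\frac{\norm{\sigma_{+}(u-z)-w_{1}}^{2}}{2\rho ra_{-}\sigma_{+}}+\frac{\rho r\sigma_{-}\norm{u}^{2}+2(w_{2},u)}{2a_{+}} .
\end{equation}
If $a_{-}=0$, the third term is read as the constraint $\sigma_{+}(u-z)=w_{1}$.
\end{theorem}

\begin{remark}
Problem (\ref{Local}) does not involve the PDE. If both costs are sums over grid points, it splits into independent problems at each point. For tracking objectives and small time steps, Section \ref{S:Tracking} replaces it by a single proximal gradient step in $\theta$.
\end{remark}

\begin{proof}[Proof of Lemma \ref{L:Rate}]
Let $\ell=\log(1/\rho)$. Equation (\ref{Rate}) reads $Mb^{2}-ma^{2}-\gamma(a^{2}-b^{2})^{2}=0$. As $s$ runs through $[0,\ell]$, $b$ increases from $0$, $a\geq b$ decreases, and $a^{2}-b^{2}$ decreases to $0$. So the left side increases strictly from a negative value to $(M-m)b^{2}$. This proves the first two claims.

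Let $\delta_{0}=\gamma(1-\rho)^{2}$. Since $\delta\leq\delta_{0}$,
\[
\sqrt{\kappa}\leq\sqrt{\frac{M+\delta}{m+\delta}}=\frac ab\leq\frac{1-\rho}{\rho s}\leq\frac{\mathcal{R}}{\rho}.
\]
In the other direction, $a-b=\rho(e^{\ell}-e^{s})\geq(\mathcal{R}-1)\rho se^{s}\geq(\mathcal{R}-1)b$. Hence $M+\delta\geq\mathcal{R}^{2}(m+\delta)$. Moreover $\delta=2\gamma\rho(\cosh\ell-\cosh s)$ and $\cosh s-1\leq\mathcal{R}^{-2}(\cosh\ell-1)$, so $\delta\geq(1-\mathcal{R}^{-2})\delta_{0}$. Therefore $M\geq\mathcal{R}^{2}m+(\mathcal{R}^{2}-2)\delta_{0}$, which gives $\mathcal{R}^{2}\leq\kappa+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:WellPosed}]
Since $m+\gamma>0$, the function (\ref{Local}) is strongly convex and has a unique minimizer. If $a_{-}>0$, define $p$ by $\mathcal{I}_{1}(X)=w_{1}$ and put $y=\nabla j(u)$. The optimality conditions in $u$ and $z$ are then $\mathcal{I}_{2}(X)=w_{2}$ and $-p\in\partial\Psi(z)$. If $a_{-}=0$, eliminate $z$ by the constraint and define $p$ by $\mathcal{I}_{2}(X)=w_{2}$. The optimality condition is then $-p\in\partial\Psi(z)$.
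\end{proof}

\section{The optimal convergence rate}\label{S:Main}

This section shows that the algorithm converges at the rate $r$ and that no method does better. We measure the size of the solution by $D=\norm{u^{\ast}}+(a_{+}/\sigma_{+})\norm{p^{\ast}}$.

\begin{theorem}\label{T:Main}
Consider the problems that satisfy Assumptions \ref{A:Solver} and \ref{A:Costs} with given $\rho,m,M,\gamma$.
\begin{itemize}
\item[(i)] For every such problem and all $k\geq0$, the algorithm (\ref{StepIn})--(\ref{StepOut}) satisfies
\[
\norm{\bar u_{k}-u^{\ast}}\leq3r^{k+1}D,\qquad\norm{\bar z_{k}-z^{\ast}}\leq6r^{k+1}D .
\]
\item[(ii)] For every method there is such a problem, with $D>0$, on which
\[
\norm{\bar u_{k}-u^{\ast}}\geq\tfrac13r^{k+1}D\qquad\text{for all }k\geq0 .
\]
\end{itemize}
\end{theorem}

The proof rests on three lemmas. Subsection \ref{SS:Decay} establishes the decay of an energy along the algorithm. Subsection \ref{SS:Hard} constructs the hard problems.

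\subsection{Decay rates for the algorithm}\label{SS:Decay}

Put $K=\sigma_{+}a_{+}+r^{2}\sigma_{-}a_{-}>0$.

\begin{lemma}\label{L:Scattering}
If $X=(u,z,p,y)$ satisfies (\ref{Sector}), then $\norm{\mathcal{O}(X)}\leq r\norm{\mathcal{I}(X)}$ in $H\times H$.
\end{lemma}

\begin{proof}
Suppose first that $m<M$. Consider the quadratic forms on $\mathbb{R}^{4}$
\[
\mathcal{C}=\frac{(y-mu)(Mu-y)}{M-m}-z(p+\gamma z),\qquad F=r|\mathcal{I}|^{2}-r^{-1}|\mathcal{O}|^{2}-2\rho K\,\mathcal{C}.
\]
It suffices to show that $F\geq0$. Indeed, we can then sum over the coordinates in an orthonormal basis and use (\ref{Sector}).

We exhibit two null vectors of $F$. Let
\[
Y_{1}=(a,\,a_{+}a_{-},\,-\delta,\,ma),\qquad Y_{2}=(b,\,0,\,\sigma,\,Mb),\qquad Y_{\pm}=Y_{1}\pm Y_{2}.
\]
By (\ref{Identities}), $Y_{+}=(a_{+},a_{+}a_{-},\sigma_{-},\sigma_{-}a_{+})$ and $Y_{-}=(a_{-},a_{+}a_{-},-\sigma_{+},-\sigma_{+}a_{-})$. Using $1-a_{+}=\rho r$ and $1-a_{-}=\rho/r$, we find
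\begin{equation}\label{NullValues}
r\mathcal{I}(Y_{+})=\mathcal{O}(Y_{+})=(\rho K,0),\qquad r\mathcal{I}(Y_{-})=\mathcal{O}(Y_{-})=(0,-\rho K).
\end{equation}
The differentials of $\mathcal{C}$ at $Y_{1}$ and $Y_{2}$ are the linear forms
\[
d\mathcal{C}(Y_{1})=a(y-mu)-a_{+}a_{-}p-\delta z,\qquad d\mathcal{C}(Y_{2})=b(Mu-y)-\sigma z .
\]
Adding and subtracting, and using (\ref{Identities}) again, gives
\begin{align*}
d\mathcal{C}(Y_{+})&=\sigma_{+}a_{-}u-\sigma_{+}z-a_{+}a_{-}p+a_{-}y=\mathcal{I}_{1}-r^{-1}\mathcal{O}_{1},\\
d\mathcal{C}(Y_{-})&=-\sigma_{-}a_{+}u+\sigma_{-}z-a_{+}a_{-}p+a_{+}y=-(\mathcal{I}_{2}-r^{-1}\mathcal{O}_{2}).
\end{align*}
Together with (\ref{NullValues}), this shows that $dF(Y_{\pm})=0$. So $F$ is invariant under translation by multiples of $Y_{+}$ and $Y_{-}$.

The $(u,p)$-components of these two vectors are $(a_{+},\sigma_{-})$ and $(a_{-},-\sigma_{+})$, which are linearly independent. We may therefore assume that $u=p=0$. In that case
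\[
F=r(\sigma_{+}^{2}-\sigma_{-}^{2})z^{2}+r(a_{+}^{2}-a_{-}^{2})y^{2}+2\rho K\Big(\frac{y^{2}}{M-m}+\gamma z^{2}\Big)\geq0 .
\]

If $m=M$, then $y=mu$, and (\ref{Sector}) also holds with any $M'>M$ in place of $M$. All the constants are continuous in $M'$, so we conclude by letting $M'\downarrow M$.
\end{proof}

By (\ref{KKT}), the constant sequences $u^{\ast}$, $p^{\ast}$ and $X^{\ast}=(u^{\ast},z^{\ast},p^{\ast},y^{\ast})$ satisfy the linear relations (\ref{StepIn})--(\ref{StepOut}). Hence so do the errors $\phi_{k}=u_{k}-u^{\ast}$, $\psi_{k}=p_{k}-p^{\ast}$ and $Z_{k}=X_{k}-X^{\ast}$. Define the nonnegative forms
\[
\omega(v)=\rho^{2}\norm{v}^{2}-\norm{Gv}^{2},\qquad\omega^{\dagger}(v)=\rho^{2}\norm{v}^{2}-\|G^{\dagger}v\|^{2},
\]
and the energy
\[
V_{k}=\norm{\mathcal{I}(Z_{k})}^{2}+\sigma_{+}^{2}\,\omega(\phi_{k})+a_{+}^{2}\,\omega^{\dagger}(\psi_{k}).
\]

\begin{lemma}\label{L:Energy}
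Under Assumptions \ref{A:Solver} and \ref{A:Costs}, $V_{k}\leq2\rho^{2}\sigma_{+}^{2}D^{2}r^{2k}$ for all $k\geq0$.
\end{lemma}

\begin{proof}
Expanding the squares in (\ref{StepIn}) gives
\begin{align}
V_{k}={}&\rho^{2}\sigma_{+}^{2}\norm{\phi_{k}}^{2}+2\rho r\sigma_{+}a_{-}(G\phi_{k},\psi_{k-1})+\rho^{2}r^{2}a_{-}^{2}\norm{\psi_{k-1}}^{2}\nonumber\\
&+\rho^{2}a_{+}^{2}\norm{\psi_{k}}^{2}-2\rho r\sigma_{-}a_{+}(G\phi_{k-1},\psi_{k})+\rho^{2}r^{2}\sigma_{-}^{2}\norm{\phi_{k-1}}^{2}.\label{Expanded}
\end{align}
The squares in (\ref{StepOut}) produce the same cross terms as $V_{k+1}$. Comparing the remaining terms,
\[
V_{k+1}=\norm{\mathcal{O}(Z_{k})}^{2}+r^{2}\sigma_{-}^{2}\,\omega(\phi_{k})+r^{2}a_{-}^{2}\,\omega^{\dagger}(\psi_{k}).
\]
By Lemma \ref{L:Scattering}, this is at most $r^{2}V_{k}$. For $k=0$, each line of (\ref{Expanded}) is at most $\rho^{2}(\sigma_{+}\norm{u^{\ast}}+a_{+}\norm{p^{\ast}})^{2}=\rho^{2}\sigma_{+}^{2}D^{2}$.
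\end{proof}

\subsection{Construction of hard problems}\label{SS:Hard}

A \emph{chain} is an operator on $\ell^{2}(\mathbb{Z};\mathbb{R}^{2})$ of the form
\[
(\mathbb{A}v)_{n}=A_{-1}v_{n-1}+A_{0}v_{n}+A_{1}v_{n+1}.
\]
Its symbol is $\widehat{A}(\zeta)=A_{-1}\zeta^{-1}+A_{0}+A_{1}\zeta$, and the symbol of its adjoint is $\widehat{A}(1/\zeta)^{\top}$. Let $\mathbb{A}_{+}$ be its compression to the sites $n\geq0$. Compression preserves the bounds $\norm{I-\mathbb{A}}\leq\rho$ and $\lambda\leq\mathbb{A}\leq\Lambda$. We only use chains that satisfy one of these, so $\mathbb{A}_{+}$ is invertible. In the next lemma, $r$ is any number in $(0,1)$.

\begin{lemma}\label{L:Chain}
Suppose that $\mathbf{u},\mathbf{p}\in\mathbb{R}^{2}$ and $t\in\mathbb{R}$ satisfy $\mathbf{u}\neq0$ and
\begin{equation}\label{ChainEq}
\widehat{A}(r)\mathbf{u}=(t,0),\qquad\widehat{A}(1/r)^{\top}\mathbf{p}=(m\mathbf{u}_{1},M\mathbf{u}_{2}),\qquad\mathbf{p}_{1}=-\gamma t .
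\end{equation}
Fix $\mu>0$. For every method there is a problem satisfying Assumption \ref{A:Costs}, with $A$ orthogonally equivalent to $\mathbb{A}_{+}\oplus\mu I$, such that $\norm{p^{\ast}}/\norm{u^{\ast}}=|\mathbf{p}|/|\mathbf{u}|$ and
\[
\norm{\bar u_{k}-u^{\ast}}\geq r^{k+1}\norm{u^{\ast}}\qquad\text{for all }k\geq0 .
\]
Suppose in addition that $\mathbb{A}_{+}$ is self-adjoint and that every function of $\mathbb{A}_{+}$ couples only neighboring sites. Then the same holds for methods that may request $\varphi(A)v$ for arbitrary functions $\varphi$.
\end{lemma}

\begin{proof}
Let $H=H_{1}\oplus H_{2}$, with both summands infinite-dimensional. Let $S$ be multiplication by $m$ on $H_{1}$ and by $M$ on $H_{2}$. Given orthonormal vectors $e_{n,i}\in H_{i}$, where $n\geq0$ and $i=1,2$, we identify their closed span with the domain of $\mathbb{A}_{+}$. Let $A$ equal $\mathbb{A}_{+}$ on this span and $\mu I$ on its orthogonal complement. Put
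\[
u^{\ast}=(r^{n}\mathbf{u})_{n\geq0},\qquad p^{\ast}=(r^{n}\mathbf{p})_{n\geq0},\qquad\theta^{\ast}=\sum_{n\geq0}r^{n}t\,e_{n,1}.
\]
By (\ref{ChainEq}), the vectors $f_{0}=Au^{\ast}-\theta^{\ast}$ and $g=A^{\dagger}p^{\ast}-Su^{\ast}$ are fixed linear combinations of $e_{0,1}$ and $e_{0,2}$. Define
\[
j(v)=\tfrac12(v,Sv)+(g,v),\qquad\Psi(f_{0}+\theta)=\begin{cases}\frac{\gamma}{2}\norm{\theta}^{2},&\theta\in H_{1},\\ \infty,&\theta\notin H_{1}.\end{cases}
\]
Then (\ref{KKT}) holds, because $\partial\Psi(f_{0}+\theta^{\ast})=\gamma\theta^{\ast}+H_{2}$. The costs depend on the basis only through site $0$, which we fix in advance.

We choose the other sites while the method runs. Once the queries of round $n\geq1$ are known, choose unit vectors $e_{n,i}\in H_{i}$ orthogonal to the earlier basis vectors, to all queries of rounds $1,\dots,n$, and to $\bar u_{0},\dots,\bar u_{n-1}$. A query $v$ of round $n$ will then be orthogonal to all sites from $n$ on. Write $v=v'+v''$, where $v'$ is its projection on the sites $0,\dots,n-1$. The answer $Av=\mathbb{A}_{+}v'+\mu v''$ depends only on the sites $0,\dots,n$. So it can be given at once, and it is consistent with all later choices. The same applies to $A^{\dagger}v$ and, under the additional hypothesis, to $\varphi(A)v$.

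The output $\bar u_{k}$ is orthogonal to all sites from $k+1$ on. The part of $u^{\ast}$ on these sites has norm $r^{k+1}\norm{u^{\ast}}$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{T:Main}}

\begin{proof}[Proof of Theorem \ref{T:Main}]
(i) Every quadruple satisfies
\[
\rho Ku=a_{+}\mathcal{O}_{1}-ra_{-}\mathcal{I}_{2},\qquad K(u-z)=a_{+}\mathcal{I}_{1}-ra_{-}\mathcal{O}_{2}.
\]
Apply this to $Z_{k}$, and use $K\geq\sigma_{+}a_{+}$ and Lemmas \ref{L:Scattering} and \ref{L:Energy}. We obtain
\begin{align*}
\norm{\bar u_{k}-u^{\ast}}&\leq\frac{2r\sqrt{V_{k}}}{\rho\sigma_{+}}\leq2\sqrt2\,r^{k+1}D,\\
\norm{(\bar u_{k}-u^{\ast})-(\bar z_{k}-z^{\ast})}&\leq\frac{2\sqrt{V_{k}}}{\sigma_{+}}\leq2\sqrt2\,\rho r^{k}D .
\end{align*}
Since $\rho\leq r$, both estimates follow.

(ii) Let $\mathbb{A}=I-\rho\mathbb{U}$, where $\mathbb{U}$ shifts the component along $(1,1)$ one site to the right and the component along $(1,-1)$ one site to the left. Then $\norm{I-\mathbb{A}}=\rho$ and
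\[
\widehat{A}(r)=\begin{pmatrix}a&-b\\-b&a\end{pmatrix},\qquad\widehat{A}(1/r)^{\top}=\begin{pmatrix}a&b\\b&a\end{pmatrix}.
\]
By (\ref{Identities}), the conditions (\ref{ChainEq}) hold with $\mathbf{u}=(a,b)$, $\mathbf{p}=(-\delta,\sigma)$ and $t=a_{+}a_{-}$. (The two coordinates of this solution are the vectors $Y_{1}$ and $Y_{2}$ of Lemma \ref{L:Scattering}.) Apply Lemma \ref{L:Chain} with $\mu=1$. Since $|\mathbf{p}|\leq\sigma_{+}$ and $a_{+}\leq\sqrt2|\mathbf{u}|$, the resulting problem has $D\leq(1+\sqrt2)\norm{u^{\ast}}$. This proves (ii).
\end{proof}

\section{Convergence rate for tracking objectives and nonlinear solvers}\label{S:Tracking}

In this section $j(u)=\frac12\norm{u-h}^{2}$, and $\gamma>0$ denotes the strong convexity constant of $R$ in the variable $\theta$. The first result concerns the continuous-time algorithm and involves no discretization.

\begin{theorem}\label{T:Continuous}
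Let $A$ be given by a bounded coercive bilinear form on $H^{1}_{0}(U)$, not necessarily symmetric, with $(Av,v)\geq\lambda\norm{v}^{2}$ in $L^{2}(U)$ for some $\lambda>0$. Let $h,f_{0}\in L^{2}(U)$, let $B:\mathbb{R}^{d}\to L^{2}(U)$ be linear, and let $R=\frac{\gamma}{2}\norm{\cdot}^{2}$. Then (\ref{Continuous}) has a unique weak solution with $u(0)=h$, $\hat u(0)=0$ and $\theta(0)=0$. For all $t>0$, the estimate (\ref{Relative}) holds for
\[
\bar\theta(t)=\int_{0}^{t}w(\tau)\theta(\tau)\,d\tau,\qquad w(\tau)=\frac{2\lambda e^{2\lambda\tau}}{e^{2\lambda t}-1}.
\]
\end{theorem}

The second result concerns a general solver $u\mapsto\mathcal{G}(u,\theta)$, with $\theta$ in a Hilbert space. The problem is to minimize $\frac12\norm{u-h}^{2}+R(\theta)$ subject to $u=\mathcal{G}(u,\theta)$. It need not be convex.

\begin{assumption}\label{A:Nonlinear}
$\mathcal{G}$ is $C^{2}$, and $R$ is proper, lower semicontinuous and $\gamma$-strongly convex. There is a point $(u^{\ast},\theta^{\ast},p^{\ast})$ at which, with $G=\partial_{u}\mathcal{G}$ and $B=\partial_{\theta}\mathcal{G}$:
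\begin{itemize}
\item $u^{\ast}=\mathcal{G}(u^{\ast},\theta^{\ast})$, $\;p^{\ast}=G^{\dagger}p^{\ast}+u^{\ast}-h$ and $-B^{\dagger}p^{\ast}\in\partial R(\theta^{\ast})$.
\item $\norm{G}\leq\rho$, where $0<\rho<1$.
\item The Hessian of $(u,\theta)\mapsto(p^{\ast},\mathcal{G}(u,\theta))$ is bounded by $\eta<1$ as a bilinear form for the norm $(\norm{u}^{2}+\gamma\norm{\theta}^{2})^{1/2}$.
\end{itemize}
\end{assumption}

The last item is a small-residual condition of the kind used for the Gauss--Newton method. It holds with $\eta=0$ if $\mathcal{G}$ is affine.

Put $\varepsilon=1-\rho^{2}$, and let $G_{k}$ and $B_{k}$ be the partial derivatives of $\mathcal{G}$ at $(u_{k},\theta_{k})$. The algorithm is
\begin{align}
\tilde u&=\mathcal{G}(u_{k},\theta_{k}),\qquad\tilde p=G_{k}^{\dagger}p_{k}+\varepsilon^{-1}(\tilde u-\rho^{2}u_{k-1})-h,\nonumber\\
\theta_{k+1}&=\argmin_{\theta}\Big\{R(\theta)+(\tilde p,B_{k}\theta)+\frac{1}{2\varepsilon}\big(\Gamma_{k}(\theta-\theta_{k}),\theta-\theta_{k}\big)\Big\},\label{Discrete}\\
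u_{k+1}&=\tilde u+B_{k}(\theta_{k+1}-\theta_{k}),\qquad p_{k+1}=\tilde p+\varepsilon^{-1}B_{k}(\theta_{k+1}-\theta_{k}).\nonumber
\end{align}
The choice $\Gamma_{k}=B_{k}^{\dagger}B_{k}$ is always allowed. If $\norm{B}^{2}\leq2\rho^{2}\gamma$, we also allow $\Gamma_{k}=2\rho^{2}\gamma I$. The parameter update is then one proximal gradient step with a constant learning rate. For explicit time stepping, this condition asks for a time step of order at most $\sqrt{\gamma}$, and (\ref{Discrete}) becomes a discretization of (\ref{Continuous}).

\begin{theorem}\label{T:Nonlinear}
Let Assumption \ref{A:Nonlinear} hold, put $q=1-(1-\eta)(1-\rho^{2})$, and let
\[
e_{k}=\norm{u_{k}-u^{\ast}}+\norm{u_{k-1}-u^{\ast}}+\norm{p_{k}-p^{\ast}}+\norm{\theta_{k}-\theta^{\ast}}.
\]
For every $q'\in(q,1)$ there is $C<\infty$ such that (\ref{Discrete}) satisfies $e_{k}\leq C(q')^{k/2}e_{0}$ for all $k$, provided that $e_{0}$ is small enough. The asymptotic retardation is thus at most
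\[
\frac{\log\rho^{2}}{\log q}\leq\frac{1}{\rho^{2}(1-\eta)}.
\]
If $\mathcal{G}$ is affine, then $e_{k}\leq C\rho^{k}e_{0}$ for all initial values.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:Continuous}]
For a given continuous $\theta$, Lions' theorem solves the two PDEs in turn in $L^{2}(0,T;H^{1}_{0})\cap H^{1}(0,T;H^{-1})$. The map $\theta\mapsto\hat u$ is affine, causal and continuous into $C([0,T];L^{2})$. Picard iteration for the equation of $\theta$ therefore gives a unique global solution.

Let $\theta^{\ast}$ minimize $J$, and let $u^{\ast}$ and $\hat u^{\ast}$ be its state and adjoint. Put $\phi=u-u^{\ast}$, $\psi=\hat u-\hat u^{\ast}$, $\vartheta=\theta-\theta^{\ast}$ and
\[
E=\norm{\phi}^{2}+\norm{2\lambda\psi-\phi}^{2}+2\gamma\norm{\vartheta}^{2}.
\]
We have $\phi'=-A\phi+B\vartheta$ and $(2\lambda\psi-\phi)'=-2\lambda A^{\dagger}\psi+2\lambda\phi+\phi'$. Hence
\begin{align*}
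\tfrac12E'&=2\lambda(\psi,\phi')+2\lambda(2\lambda\psi-\phi,\phi-A^{\dagger}\psi)-2\lambda(\psi,B\vartheta)-2\lambda\gamma\norm{\vartheta}^{2}\\
&=-4\lambda^{2}(A\psi,\psi)+4\lambda^{2}(\psi,\phi)-2\lambda\norm{\phi}^{2}-2\lambda\gamma\norm{\vartheta}^{2}\leq-\lambda E .
\end{align*}
Coercivity gives $\norm{A^{-1}}\leq1/\lambda$ and $\norm{I-2\lambda A^{-1}}\leq1$, and likewise for $A^{\dagger}$. Since $A^{\dagger}\hat u^{\ast}=u^{\ast}-h$, it follows that
\[
E(0)\leq2\norm{u^{\ast}-h}^{2}+2\gamma\norm{\theta^{\ast}}^{2}=4\min J .
\]

Let $\bar\vartheta=\bar\theta(t)-\theta^{\ast}$. Integration by parts gives
\[
A^{-1}B\bar\vartheta=\int_{0}^{t}w\,(A^{-1}\phi'+\phi)\,d\tau=\big[wA^{-1}\phi\big]_{0}^{t}+\int_{0}^{t}w\,(I-2\lambda A^{-1})\phi\,d\tau .
\]
Using $E(\tau)\leq e^{-2\lambda\tau}E(0)$, we obtain
\[
\norm{A^{-1}B\bar\vartheta}\leq\frac{2\sqrt{E(0)}}{\sinh(\lambda t)},\qquad\sqrt{2\gamma}\norm{\bar\vartheta}\leq\frac{\sqrt{E(0)}}{\sinh(\lambda t)} .
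\]
Since $J(\bar\theta(t))-\min J=\frac12\norm{A^{-1}B\bar\vartheta}^{2}+\frac{\gamma}{2}\norm{\bar\vartheta}^{2}$, this proves (\ref{Relative}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Nonlinear}]
Put $\phi_{k}=u_{k}-u^{\ast}$, $\psi_{k}=\varepsilon(p_{k}-p^{\ast})$ and $\vartheta_{k}=\theta_{k}-\theta^{\ast}$. Let $Q=0$ for the first choice of $\Gamma_{k}$, and $Q=2\rho^{2}\gamma I-B^{\dagger}B$ for the second. In both cases $0\leq Q\leq2\rho^{2}\gamma$. Strong monotonicity of $\partial R$ gives
\[
\gamma\norm{\vartheta_{k+1}}\leq\|B_{k}^{\dagger}\tilde p-B^{\dagger}p^{\ast}\|+\varepsilon^{-1}\norm{\Gamma_{k}\vartheta_{k}},
\]
so $e_{k+1}=O(e_{k})$. The optimality condition for $\theta_{k+1}$ can be written as
\[
-B_{k}^{\dagger}p_{k+1}-\varepsilon^{-1}(\Gamma_{k}-B_{k}^{\dagger}B_{k})(\theta_{k+1}-\theta_{k})\in\partial R(\theta_{k+1}).
\]

The Hessian in Assumption \ref{A:Nonlinear} maps $(\phi_{k},\vartheta_{k})$ to a pair $(\eta\xi,\eta\zeta)$ with
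\begin{equation}\label{HessBound}
\norm{\xi}^{2}+\gamma^{-1}\norm{\zeta}^{2}\leq\norm{\phi_{k}}^{2}+\gamma\norm{\vartheta_{k}}^{2}.
\end{equation}
Put $\iota_{k}=G^{\dagger}\psi_{k}-\rho^{2}\phi_{k-1}$. Taylor's formula and strong monotonicity give
\begin{gather}
\phi_{k+1}=G\phi_{k}+B\vartheta_{k+1}+o(e_{k}),\qquad\psi_{k+1}-\phi_{k+1}=\iota_{k}+\varepsilon\eta\xi+o(e_{k}),\label{Lin1}\\
\big(B^{\dagger}\psi_{k+1}+\varepsilon\eta\zeta+Q(\vartheta_{k+1}-\vartheta_{k}),\vartheta_{k+1}\big)+\varepsilon\gamma\norm{\vartheta_{k+1}}^{2}\leq o(e_{k}^{2}).\label{Lin2}
\end{gather}
Define
\begin{align*}
E_{k}&=\norm{\phi_{k}}^{2}+\norm{\psi_{k}}^{2}-2(\psi_{k},G\phi_{k-1})+\rho^{2}\norm{\phi_{k-1}}^{2},\\
W_{k}&=E_{k}+(Q\vartheta_{k},\vartheta_{k})+(2-\eta)\varepsilon\gamma\norm{\vartheta_{k}}^{2}.
\end{align*}
Since $\norm{G}\leq\rho$, we have
\begin{equation}\label{EBounds}
E_{k}-\norm{\phi_{k}}^{2}\geq\max\big\{\norm{\psi_{k}-G\phi_{k-1}}^{2},\ \rho^{-2}\norm{\iota_{k}}^{2}\big\}.
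\end{equation}
By (\ref{Lin1}),
\[
E_{k+1}=\norm{\iota_{k}+\varepsilon\eta\xi}^{2}+\rho^{2}\norm{\phi_{k}}^{2}+2(B^{\dagger}\psi_{k+1},\vartheta_{k+1})+o(e_{k}^{2}).
\]
Note that $q=\rho^{2}+\varepsilon\eta<1$. The Cauchy--Schwarz inequality and (\ref{EBounds}) give
\[
\norm{\iota_{k}+\varepsilon\eta\xi}^{2}\leq q\big(\rho^{-2}\norm{\iota_{k}}^{2}+\varepsilon\eta\norm{\xi}^{2}\big)\leq q\big(E_{k}-\norm{\phi_{k}}^{2}\big)+\varepsilon\eta\norm{\xi}^{2}.
\]
Young's inequality in (\ref{Lin2}) gives
\begin{align*}
2(B^{\dagger}\psi_{k+1},\vartheta_{k+1})\leq{}&\varepsilon\eta\gamma^{-1}\norm{\zeta}^{2}-(2-\eta)\varepsilon\gamma\norm{\vartheta_{k+1}}^{2}\\
&+(Q\vartheta_{k},\vartheta_{k})-(Q\vartheta_{k+1},\vartheta_{k+1})+o(e_{k}^{2}).
\end{align*}
Combining these with (\ref{HessBound}), we arrive at
\begin{equation}\label{WDecay}
W_{k+1}\leq qE_{k}+(Q\vartheta_{k},\vartheta_{k})+\eta\varepsilon\gamma\norm{\vartheta_{k}}^{2}+o(e_{k}^{2})\leq qW_{k}+o(e_{k}^{2}).
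\end{equation}
The last step amounts to $Q\leq(2\rho^{2}+\varepsilon\eta)\gamma$, which holds.

Let $\beta=(q'-q)/2$. By (\ref{EBounds}), $\widetilde W_{k}=W_{k}+\beta\norm{\phi_{k-1}}^{2}$ is comparable to $e_{k}^{2}$, and $\norm{\phi_{k}}^{2}\leq W_{k}$. So (\ref{WDecay}) gives $\widetilde W_{k+1}\leq q'\widetilde W_{k}$ whenever $\widetilde W_{k}$ is small, and the first claim follows by induction. The bound on the retardation follows from $-\log\rho^{2}\leq\varepsilon/\rho^{2}$ and $-\log q\geq(1-\eta)\varepsilon$. If $\mathcal{G}$ is affine, we may take $\eta=0$ and all remainders vanish. Then $W_{k}\leq\rho^{2k}W_{0}$, and $e_{k}^{2}\leq C(W_{k}+W_{k-1})$ for $k\geq1$.
\end{proof}

\section{The optimal rate in the self-adjoint case}\label{S:SelfAdjoint}

We return to problem (\ref{Problem}) with general costs, and replace Assumption \ref{A:Solver} by the following one.

\begin{assumption}\label{A:SelfAdjoint}
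$A$ is self-adjoint with spectrum in $[\lambda,\Lambda]$, where $\lambda>0$ and $\chi=\Lambda/\lambda\geq2$.
\end{assumption}

Let $c$ be the point of $[\lambda,\Lambda]$ nearest to $\sqrt{m/\gamma}$, with $c=\Lambda$ if $\gamma=0$. This point attains the maximum in (\ref{DefN}).

\begin{theorem}\label{T:SelfAdjoint}
Let $s^{\ast}$ be the optimal exponent of the class given by Assumptions \ref{A:Costs} and \ref{A:SelfAdjoint}.
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that
\[
\frac{1}{C\sqrt{\chi N}}\leq s^{\ast}\leq\frac{7}{\sqrt{\chi N}} .
\]
\item[(ii)] Let $m=M=1$ and $\gamma\lambda^{2}\leq1$, and put $N_{0}=\min\{\chi,(\lambda\sqrt{\gamma})^{-1}\}$. Suppose that in each round the method may request $\varphi(A)v$ for arbitrary functions $\varphi$, including exact solutions $A^{-1}v$. Then the optimal exponent is still at most $4/N_{0}$.
\end{itemize}
\end{theorem}

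In the setting of (ii) we have $N_{0}/2\leq N\leq2N_{0}$. So a method built on PDE solves needs order $N$ of them per digit, whatever its outer iteration. We prove the theorem through two lemmas.

\begin{lemma}\label{L:SALower}
The upper bounds on the optimal exponent in (i) and (ii) hold.
\end{lemma}

\begin{proof}
For $\hat c\in(\lambda,\Lambda]$, consider the chain $\mathbb{A}=\lambda I+\mathbb{D}^{\dagger}\mathbb{D}$, where
\[
(\mathbb{D}v)_{n}=\tfrac12\sqrt{\hat c-\lambda}\,(v_{n,1}+v_{n+1,1})+\tfrac12\sqrt{\Lambda-\lambda}\,(v_{n,2}-v_{n+1,2}).
\]
The operator $\mathbb{D}\mathbb{D}^{\dagger}$ is the Fourier multiplier $(\hat c-\lambda)\cos^{2}(\xi/2)+(\Lambda-\lambda)\sin^{2}(\xi/2)$. Hence $\lambda\leq\mathbb{A}\leq\Lambda$. For $s>0$ and $r=e^{-s}$, put
\[
w=(\hat c-\lambda)\cosh^{2}(s/2),\qquad x=(\Lambda-\lambda)\sinh^{2}(s/2),\qquad t=\lambda(\lambda+w-x).
\]
Then
\[
\widehat{A}(r)=\widehat{A}(1/r)^{\top}=\begin{pmatrix}\lambda+w&\sqrt{wx}\\-\sqrt{wx}&\lambda-x\end{pmatrix},\qquad\det\widehat{A}(r)=t .
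\]
The nonzero vector $\mathbf{u}=(\lambda-x,\sqrt{wx})$ satisfies the first condition of (\ref{ChainEq}). If $t\neq0$, the second condition determines $\mathbf{p}$, and $t\mathbf{p}_{1}=m(\lambda-x)^{2}-Mwx$. So Lemma \ref{L:Chain}, with $\mu=\lambda$, bounds the optimal exponent by any root $s>0$ of
\[
\Phi(s)=Mwx-m(\lambda-x)^{2}-\gamma t^{2}
\]
at which $t\neq0$. Note that $\Phi(0)<0$.

For (i), observe that $0<t\leq\lambda\hat c$ as long as $x\leq\lambda$. In this range
\[
\Phi\geq M(\hat c-\lambda)x-\lambda^{2}(m+\gamma\hat c^{2}).
\]
If $N\geq5$, take $\hat c=\max\{c,2\lambda\}$. Then $\hat c-\lambda\geq\hat c/2$ and $c\leq\hat c\leq2c$, so $\Phi\geq0$ at $x=4\lambda/(N-1)\leq\lambda$. If $N<5$, take $\hat c$ close to $\lambda$. Then $\Phi=\lambda w(M-\gamma\lambda w)>0$ at $x=\lambda$. In both cases there is a root with $x\leq\min\{\lambda,5\lambda/N\}$, and
\[
s\leq2\sinh(s/2)\leq2\sqrt{2x/\Lambda}\leq7/\sqrt{\chi N}.
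\]

For (ii), take $\hat c=\Lambda$. The rows of $\mathbb{D}$ are then mutually orthogonal, also after restriction to the sites $n\geq0$, and each is supported on at most two neighboring sites. So every function of $\mathbb{A}_{+}$ couples only neighboring sites, and the last part of Lemma \ref{L:Chain} applies. Here $w=\Lambda-\lambda+x$ and $t=\lambda\Lambda$, so $\Phi=(\Lambda+\lambda)x-\lambda^{2}(1+\gamma\Lambda^{2})$. The root satisfies
\[
\sinh^{2}(s/2)=\frac{1+\gamma\Lambda^{2}}{\chi^{2}-1}\leq\frac43\big(\chi^{-2}+\gamma\lambda^{2}\big)\leq\frac{8}{3N_{0}^{2}},
\]
which gives $s\leq4/N_{0}$.
\end{proof}

The matching algorithms use time steps of length about $1/c$. We realize them by Chebyshev polynomials, as in stabilized Runge--Kutta methods \cite{HS}. For tracking, the scale $c=\gamma^{-1/2}$ also appears in the preconditioner of \cite{PW}.

\begin{lemma}\label{L:Polynomial}
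For every $c\in[\lambda,\Lambda]$ there are polynomials $G_{c}$ and $B_{c}$ in $A$, of degree at most $2\sqrt{\Lambda/c}$, such that
\[
I-G_{c}=B_{c}A,\qquad\norm{G_{c}}\leq1-\frac{2\lambda}{3c},\qquad\norm{B_{c}}\leq\frac8c .
\]
In particular $B_{c}$ is invertible, and $Au=z$ is equivalent to $u=G_{c}u+B_{c}z$.
\end{lemma}

\begin{proof}
Let $n=\lceil\sqrt{\Lambda/c}\,\rceil$, let $T_{n}$ be the Chebyshev polynomial, and put
\[
g(x)=\frac{T_{n}(1+2(c-x)/\Lambda)}{T_{n}(1+2c/\Lambda)} .
\]
The denominator is at least $1+2n^{2}c/\Lambda\geq3$, so $|g|\leq1/3$ on $[c,\Lambda]$. On $[0,c]$ the function $g$ is positive and convex, with $g(0)=1$. Since $T_{n}'\leq n^{2}T_{n}$ on $[1,\infty)$, we have $-g'(0)\leq2n^{2}/\Lambda\leq8/c$. Hence $1-8x/c\leq g(x)\leq1-2x/(3c)$ on $[0,c]$. Take $G_{c}=g(A)$ and $B_{c}=A^{-1}(I-g(A))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:SelfAdjoint}]
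By Lemma \ref{L:SALower}, it remains to bound $s^{\ast}$ from below. In each of the following cases, the solution and the adjoint of the auxiliary problem are bounded by a multiple of $\norm{u^{\ast}}+\norm{p^{\ast}}$ that depends only on the class. The letter $C$ denotes absolute constants.

\emph{Case $m\geq\gamma\Lambda^{2}$.} Here $N\geq M\chi/(2m)$. Multiplying $Au=z$ by $2/(\lambda+\Lambda)$ gives Assumption \ref{A:Solver} with $\rho=(\chi-1)/(\chi+1)$ and $\kappa\leq M/m$. Theorem \ref{T:Main} and (\ref{Retardation}) yield
\[
s^{\ast}\geq\frac{2/\chi}{\sqrt{2M/m}}\geq\frac{1}{\sqrt{\chi N}} .
\]

\emph{Case $m\leq\gamma\lambda^{2}$.} Here $N\geq1+M/(2\gamma\lambda^{2})$. On $H\times H$ define
\[
\widetilde G(u,v)=\Big(G_{\lambda}u+\frac{\lambda}{24}B_{\lambda}v,\ 0\Big),\qquad\tilde j(u,v)=j(u).
\]
Let $\widetilde\Psi(z_{1},z_{2})$ equal $\Psi(\lambda z_{2}/24)$ if $z_{1}=0$, and $\infty$ otherwise. By Lemma \ref{L:Polynomial}, the resulting problem is equivalent to (\ref{Problem}). It satisfies Assumptions \ref{A:Solver} and \ref{A:Costs} with $(\rho,m,M,\gamma)$ replaced by $(2/3,\,0,\,M,\,\gamma\lambda^{2}/576)$, so its $\kappa$ is at most $CN$. Theorem \ref{T:Main} gives an exponent of at least $1/(C\sqrt N)$ per step, and each step takes at most $2\sqrt{\chi}$ rounds.

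\emph{Case $\gamma\lambda^{2}<m<\gamma\Lambda^{2}$.} Here $\gamma c^{2}=m$ and $N\geq Mc/(2\lambda m)$. Let $j^{\star}$ and $\Psi^{\star}$ be the convex conjugates, and consider
\[
\mathcal{D}(v)=j^{\star}\big((I-G_{c})v\big)+\Psi^{\star}(-B_{c}v).
\]
By (\ref{KKT}), its gradient vanishes at $v^{\ast}=B_{c}^{-1}p^{\ast}$, and $u^{\ast}=\nabla j^{\star}((I-G_{c})v^{\ast})$. The function $j^{\star}$ has curvature between $1/M$ and $1/m$, and $\nabla\Psi^{\star}$ is $1/\gamma$-Lipschitz. So $\mathcal{D}$ is strongly convex with constant $\nu=4\lambda^{2}/(9c^{2}M)$, and its gradient is Lipschitz with constant $L=4/m+64/(\gamma c^{2})=68/m$.

Nesterov's accelerated gradient method \cite[Section 2.2]{Nesterov}, started at zero, satisfies
\[
\norm{v_{k}-v^{\ast}}^{2}\leq(1+L/\nu)\big(1-\sqrt{\nu/L}\big)^{k}\norm{v^{\ast}}^{2}.
\]
We output $\nabla j^{\star}((I-G_{c})v_{k})$. Each iteration takes at most $C\sqrt{\Lambda/c}$ rounds. Hence
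\[
s^{\ast}\geq\frac1C\cdot\frac{\lambda}{c}\sqrt{\frac mM}\cdot\sqrt{\frac c\Lambda}\geq\frac{1}{C\sqrt{2\chi N}},
\]
which completes the proof.
\end{proof}

\begin{remark}
For $m=M=1$, the online adjoint algorithms attain the optimal order by themselves. If $c'=\max\{\lambda,17/\sqrt{\gamma}\}\leq\Lambda$, apply (\ref{Discrete}) with $R=\Psi$ to the solver $\mathcal{G}(u,z)=G_{c'}u+B_{c'}z$. Here $\rho=1-2\lambda/(3c')\geq1/3$ and $\norm{B_{c'}}^{2}\leq2\rho^{2}\gamma$, so the constant learning rate is allowed. Theorem \ref{T:Nonlinear} then gives a cost per digit of order $\sqrt{c'\Lambda}/\lambda$, which is comparable to $\sqrt{\chi N}$. Otherwise $N$ is comparable to $\chi$, and Theorem \ref{T:Main} with plain explicit time stepping has the optimal order.
\end{remark}

\end{document}
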